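# Persistent Markovian Projections: Global Guarantees for Sliced Wasserstein Flows between Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian sliced Wasserstein (MSW) distances replace independent projecting directions with a Markov chain. They improve gradient flows in experiments, but no theorem has shown what dependence can add. We answer this for uniform clouds of $n$ distinct points in $\mathbb R^d$. Our main result concerns one direction that follows the input-aware MSW transition and is never restarted. Alternating this transition with Euler steps on the projected distance reaches any $\delta$-separated target in a ball of diameter one, to Wasserstein accuracy $\varepsilon$, in $\mathrm{poly}(n,d,1/\delta,1/\varepsilon,1/\beta)$ iterations. This holds with probability $1-\beta$, for suitable constant step sizes, from any source in the ball that is randomly perturbed at scale $\delta$. For the squared loss, we show that a von Mises–Fisher chain of length two matches any two separated clouds in a number of iterations nearly linear in $d$, provided that its first direction is kept. In contrast, we construct one target and an open set of sources on which independently redrawn uniform directions need $e^{\Omega(d)}$ iterations. This lower bound holds for the squared loss, every batch size, and every schedule of step sizes at most one.

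## 1 Introduction

Sliced Wasserstein (SW) distance [4] is widely used as a loss. A cloud of particles is projected, matched to the projected target by sorting, and moved to reduce the mismatch. An iteration is cheap, but it is not well understood when the particles reach the target. Convergence is known in Gaussian settings [5, 8, 14, 18]. For general targets, the available results either assume that spurious critical points are absent [11] or conclude only that a critical point is approached [16, 19]. Stable spurious critical points do exist [7].

Nguyen, Ren and Ho [13] proposed to generate the directions by a Markov chain. Their input-aware transition takes a gradient ascent step on the projected distance, optionally followed by von Mises–Fisher (vMF) noise. In their experiments it gives better flows with fewer projections. Their theory concerns the resulting distance and does not address the flow. This leaves the question behind their proposal open: *can dependent projections efficiently solve matching problems that independent projections cannot?*

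We show that they can, if the dependence persists from one iteration to the next.

**Contribution.** We prove three things for uniform point clouds of equal size.

1. **One direction suffices.** We run the deterministic input-aware chain without restarts, with one Euler step of the particles per transition. For every target with distinct points and almost every source, suitable step sizes bring the particles arbitrarily close to the target (Theorem 1). The number of iterations is polynomial for separated targets and randomly perturbed sources (Theorem 2). The scheme is also alternating gradient descent–ascent for the max-sliced objective [9], so this is a global guarantee for that nonconvex–nonconcave game.

2. **Two directions give a nearly linear dependence on dimension.** For the squared loss, a vMF chain of length two with a fixed first direction matches any two separated clouds at a geometric rate (Theorem 3).

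3. **Independent batches can be exponentially slow.** For the same squared-loss update, we give an instance on which redrawn uniform directions remain trapped for $e^{\Omega(d)}$ iterations, for all batch sizes and all step sizes at most one (Theorem 4). The bound also covers the scheme of Theorem 3, with a small ascent step, once its first direction is redrawn.

**Organization.** Section 2 recalls sliced flows and the MSW transitions. Section 3 states the results and Section 4 concludes. Appendix A discusses related work, and Appendix B contains the proofs.

**Notation.** Throughout, $n,d\ge2$. For $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let $\mu_X=\frac1n\sum_i\delta_{x_i}$. The target is $\nu=\mu_Y$. A cloud is *$\delta$-separated* if its points are at mutual distance at least $\delta$. We write $\mathbb B$ for the centered ball of radius $1/2$, $|\cdot|$ for the Euclidean norm, and $\mathrm{Proj}(v)=v/|v|$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

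## 2 Background

**Projected distances.** For a direction $\theta$, let $\pi_\theta$ be a permutation that matches the numbers $\theta\cdot x_i$ and $\theta\cdot y_j$ in increasing order. Let $R$ be the $n\times d$ *residual matrix* with rows $(x_i-y_{\pi_\theta(i)})/\sqrt n$. Then
$$W(X,\theta):=W_2(\theta\sharp\mu_X,\theta\sharp\nu)=|R\theta|,\qquad W_2(\mu_X,\nu)\le\|R\|_F .$$
Define
$$\mathrm{gap}(X,\theta)=\min_{i\ne j}\min\{|\theta\cdot(x_i-x_j)|,\ |\theta\cdot(y_i-y_j)|\}.$$
If the gap and $W$ are positive, then $W$ is differentiable. With $p=R\theta/|R\theta|$, its gradients are
$$\nabla_\theta W=R^\top p,\qquad \nabla_{x_i}W=p_i\theta/\sqrt n. \tag{1}$$
We set $\nabla_\theta W=0$ when $W=0$.

**Sliced flows.** Given directions $\theta_1,\dots,\theta_L$, a gradient step of size $\gamma$ on the squared loss $\frac n{2L}\sum_lW^2(X,\theta_l)$ is
$$x_i\leftarrow x_i-\frac\gamma L\sum_{l=1}^L\theta_l\theta_l^\top\big(x_i-y_{\pi_{\theta_l}(i)}\big). \tag{2}$$
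For $L=\gamma=1$ it matches one slice exactly. *Slice matching* [11, 18] uses a Haar-distributed orthonormal basis and the weight $\gamma$ in place of $\gamma/L$. Its case $\gamma=1$ is iterative distribution transfer [14].

**Input-aware transitions.** Following [13], let
$$f(\theta\mid X)=\mathrm{Proj}\big(\theta+\eta\nabla_\theta W(X,\theta)\big).$$
The deterministic transition moves $\theta$ to $f(\theta\mid X)$. The probabilistic one samples from $\mathrm{vMF}(f(\theta\mid X),\kappa)$, where $\mathrm{vMF}(f,\kappa)$ has density proportional to $e^{\kappa f\cdot\varphi}$ at $\varphi\in\mathbb S^{d-1}$. In [13], each evaluation of the loss starts new chains from the uniform distribution.

## 3 Persistent Markovian Projections

Section 3.1 treats the deterministic transition, Section 3.2 the vMF transition, and Section 3.3 independent batches.

### 3.1 Definition and Global Guarantees

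**Definition 1.** Given $X_0$, a unit vector $\theta_0$, and step sizes $h,\eta>0$, the *persistent flow* is
$$X_{t+1}=X_t-hn\nabla_XW(X_t,\theta_t),\qquad \theta_{t+1}=f(\theta_t\mid X_{t+1}).$$

The first update is the Euler step of [13] for the unsquared distance along one direction. An iteration costs $O(nd+n\log n)$ arithmetic operations.

Let $w_0=W(X_0,\theta_0)$, and let $R_0$ be the corresponding residual matrix. Let $m\le\min(n,d)$ be its rank, $\sigma_1,\dots,\sigma_m$ its nonzero singular values, and $v_1,\dots,v_m$ the associated right singular vectors. We make the following assumption.

**A1.** *The following three numbers are positive:*
$$g=\mathrm{gap}(X_0,\theta_0),\qquad a=\mathrm{dist}(w_0,h\mathbb Z),\qquad V=\prod_{k=1}^m\frac{\sigma_k|v_k\cdot\theta_0|}{w_0}\prod_{k<l}|\sigma_k^2-\sigma_l^2| .$$

For every target with distinct points, **A1** holds for almost every $(X_0,\theta_0,h)$, as shown in Appendix B.2.

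**Theorem 1 (Global guarantee).** *Let the points of $X_0$ and $Y$ lie in $\mathbb B$. Assume **A1** and $h\le g/(4\sqrt n)$, and put*
$$\tau=\frac{2\log(1/V)+16/a^2}{h}.$$
*There is an absolute constant $c>0$ such that, whenever $\tau/\eta\le N\le ca^2/\eta^2$, the first $N$ iterations of the persistent flow are well defined and*
$$W_2(\mu_{X_N},\nu)\le\sqrt{5m}\,h .$$

The proof is in Appendix B.1. The range of $N$ is nonempty for all small $\eta$, and the source need not be close to the target.

The mechanism has two parts. First, the Euler steps bring the projected distance below $h$ and then overshoot at every iteration. The gradient in $\theta$ therefore alternates in sign. The direction vibrates without travelling, and the sorted order never changes. Each vibration moves a little of the unseen error into the visible slice, where it is dissipated.

Second, the vibration performs a power iteration on a changing matrix. We show that it cannot overlook a large part of the error by tracking a Krylov determinant, whose initial value is $V$. Particle steps leave this determinant exactly unchanged. Direction steps increase it whenever the total error is large and little is being dissipated. Since it never exceeds one, the error must fall.

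The condition $V>0$ reflects a real obstruction. If it fails, some right singular vector $v$ with nonzero singular value is orthogonal to $\theta_0$. Both updates preserve this property, and $R_tv$ stays constant while the matching does. A small random perturbation removes the obstruction.

**Theorem 2 (Polynomial time).** *Let $\delta,\varepsilon,\beta\in(0,1)$, and let $Y$ be any $\delta$-separated cloud in $\mathbb B$. Draw the points of $X_0$ independently and uniformly from arbitrary balls of radius $\delta$ contained in $\mathbb B$. Draw $\theta_0$ uniformly and independently of $X_0$. There are explicit $h,\eta,N$, depending only on $n,d,\delta,\varepsilon,\beta$ and $w_0$, such that with probability at least $1-\beta$,*
$$N\le\mathrm{poly}(n,d,1/\delta,1/\varepsilon,1/\beta)\qquad\text{and}\qquad W_2(\mu_{X_N},\nu)\le\varepsilon .$$

The proof and the parameters are in Appendix B.2.

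### 3.2 Anchored von Mises–Fisher Chains

A noisy transition makes the condition on $V$ unnecessary and gives a better rate.

**Definition 2.** Fix a direction $\theta$, called the anchor. At iteration $t$, the *anchored flow* draws $\varphi_t\sim\mathrm{vMF}(f(\theta\mid X_t),\kappa)$ and applies (2) with the two directions $\theta,\varphi_t$.

This is the vMF version of MSW with one chain of length two, whose first direction is drawn only once.

**Theorem 3 (Geometric rate).** *Let the points of $X_0$ and $Y$ lie in $\mathbb B$, with $\mathrm{gap}(X_0,\theta)\ge g>0$. Let $N\ge1$, $\beta\in(0,1)$, $\gamma\in(0,1]$, $0\le\eta\le g/40$ and $\kappa\ge C\big(d+g^{-2}\log(nN/\beta)\big)$. With probability at least $1-\beta$, the anchored flow satisfies*
$$W_2^2(\mu_{X_N},\nu)\le\frac2\beta\,e^{-\gamma N/(4\kappa)} .$$
*If both clouds are $\delta$-separated and $\theta$ is uniform, the gap condition holds with $g=\beta\delta/(n^2\sqrt d)$ with probability at least $1-\beta$. Accuracy $\varepsilon$ then takes $\tilde O\big(n^4d/(\gamma\beta^2\delta^2)\big)$ iterations.*

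The proof is in Appendix B.3. The choice $\eta=0$ is allowed. The directions are then independent of the input, and each is marginally uniform.

For input-independent directions, the linear dependence on $d$ is optimal. Indeed, let the target be a translate of the source by a vector $v$ of fixed length and uniformly random direction. Particles move only within the span of the directions used. After $k$ directions, the expected squared error of the mean is therefore at least $(1-k/d)|v|^2$.

### 3.3 A Lower Bound for Independent Batches

We now consider (2) with step sizes $\gamma_t$ and batch sizes $L_t$ that may depend on the past.

**A2.** *Conditionally on the past, and whenever the particles lie in $\mathbb B$, each direction of the current batch can be coupled with a uniform direction so that the two are at distance at most $c/\sqrt d$.*

The joint law within a batch is arbitrary. Thus **A2** covers independent uniform directions, orthogonal directions, and randomly rotated designs.

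**Theorem 4 (Exponential trap).** *There are absolute constants $n$ and $c>0$, and two planar clouds $Y,Z$, each of $n$ distinct points of norm at most $1/4$, with the following property. Embed the plane in $\mathbb R^d$, for any $d\ge2$, and start from any $X_0$ with $\max_i|x_i-z_i|\le c$. Run (2) under **A2**, with $0\le\gamma_t\le\gamma\le1$. Then, for every $N$,*
$$\mathbb P\Big(\min_{t\le N}W_2(\mu_{X_t},\nu)\le c\Big)\le n(N+1)\,e^{-cd/\gamma}.$$
*The same bound holds for slice matching with independent Haar bases.*

The proof is in Appendix B.4. On this instance, Theorem 2 gives $\mathrm{poly}(d)$ iterations from a random source near $Z$, and Theorem 3 gives $\tilde O(d)$.

To isolate the role of persistence, take the anchored flow with $2\eta\le c/\sqrt d$ and redraw its anchor uniformly at each iteration. In $\mathbb B$ we have $|f(\theta\mid X)-\theta|\le2\eta$. The planar rotation taking $f(\theta\mid X)$ to $\theta$ moves $\varphi_t$ by at most $2\eta$. It turns $\varphi_t$ into a $\mathrm{vMF}(\theta,\kappa)$ sample, which is marginally uniform. Hence **A2** holds. With the same loss, transition and parameters, keeping the first direction takes $\tilde O(d)$ iterations, while redrawing it takes $e^{\Omega(d)}$.

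## 4 Conclusion

Dependence between projections can change the complexity of a sliced flow from exponential to polynomial. A single persistent input-aware direction is enough to match generic point clouds.

The results have limits. They concern uniform clouds of equal size, and they do not cover continuous targets. The step sizes in Theorem 2 are far smaller than those used in practice, and we report no experiments. The final assignment is the one given by the first slice, and need not be an optimal transport. Theorem 4 is a worst-case statement with unoptimized constants. It does not cover step sizes that depend on the current batch, such as the normalized step of Definition 1, so its exact counterpart is Theorem 3.

## References

[1] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[2] F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. IMRN, 2011.

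[3] P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. JMLR, 2023.

[4] N. Bonneel, J. Rabin, G. Peyré, H. Pfister. Sliced and Radon Wasserstein barycenters of measures. J. Math. Imaging Vision, 2015.

[5] N. Bonnotte. *Unidimensional and evolution methods for optimal transportation.* PhD thesis, Paris 11, 2013.

[6] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izvestiya, 1973.

[7] B. Choi, G. Seo. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

[8] G. Cozzi, F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. SIAM J. Imaging Sci., 2025.

[9] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. CVPR, 2019.

[10] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC, 2010.

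[11] S. Li, C. Moosmüller. Measure transfer via stochastic slicing and matching. Preprint, 2023.

[12] G. Mahey, L. Chapel, G. Gasso, C. Bonet, N. Courty. Fast optimal transport through sliced generalized Wasserstein geodesics. NeurIPS, 2023.

[13] K. Nguyen, T. Ren, N. Ho. Markovian sliced Wasserstein distances: beyond independent projections. NeurIPS, 2023. arXiv:2301.03749.

[14] F. Pitié, A. Kokaram, R. Dahyot. Automated colour grading using colour distribution transfer. Computer Vision and Image Understanding, 2007.

[15] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl., 2009.

[16] E. Tanguy, R. Flamary, J. Delon. Properties of discrete sliced Wasserstein losses. arXiv:2307.10352.

[17] E. Tanguy, R. Flamary, J. Delon. Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. arXiv:2304.12029.

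[18] G. Thurin, C. Boyer, K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.

[19] C. Vauthier. Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance. arXiv:2612.14031.

## A Discussion of Related Work

**Convergence of sliced flows.** The closest results for discrete targets are [16], on stochastic gradient descent, and [19], on exact gradient descent. Both concern critical points. The rates of [18] hold for a Gaussian source and an isotropic Gaussian target, with an extension to elliptical laws, or under a gradient inequality assumed along the trajectory. A fixed set of at most $d$ directions does not in general determine a cloud [17], so the motion of the direction in Theorem 1 is essential.

**Traps.** Choi and Seo [7] construct a stable spurious equilibrium of the deterministic flow between smooth planar densities. Like our example, theirs uses distant mass to single out the coordinate axes. Theorem 4 concerns particles and survives the noise of full-size random steps. Its central pair, the two diagonals of a square, is the classical switching configuration of discrete tomography.

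**Borrowed ideas.** Nearby directions are used to keep labels consistent in [10], and the assignment induced by a single sort is studied in [12]. Once the matching is fixed, Theorem 3 is a randomized Kaczmarz argument [15]. Oscillations that perform a power iteration and cause a slow drift appear in [1, 3], for normalized gradient descent and sharpness-aware minimization. The invariance of a Krylov determinant under rank-one feedback is classical in linear control.

## B Proofs

We use two standard bounds. If $\theta$ is uniform on $\mathbb S^{d-1}$, $x$ is uniform on a ball of radius $\delta$, $e$ is a unit vector and $b\in\mathbb R$, then
$$\mathbb P(|\theta\cdot e|\le s)\le\sqrt d\,s,\qquad \mathbb P(|x\cdot e-b|\le s)\le2\sqrt d\,s/\delta. \tag{3}$$

### B.1 Proof of Theorem 1

Label both clouds in increasing order along $\theta_0$. We have $\|R_0\|_F\le1$, so every factor of $V$ is at most one. The hypotheses give
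$$a\le h/2\le g/8\le1/8,\qquad \eta\le ca^2/\tau\le ca^4h. \tag{4}$$
Constants in $O(\cdot)$ are absolute, and $c$ is chosen small in terms of them.

We first study the iteration with the matching held at the identity. Step 3 shows that this is the true iteration. By (1), it reads
$$w_t=|R_t\theta_t|,\qquad p_t=R_t\theta_t/w_t,\qquad R_{t+1}=R_t-hp_t\theta_t^\top,$$
$$a_t=|w_t-h|,\qquad q_t=\mathrm{sign}(w_t-h)\,p_t,\qquad \theta_{t+1}=\mathrm{Proj}(\theta_t+\eta R_{t+1}^\top q_t).$$
Note that $R_{t+1}\theta_t=a_tq_t$. With $\Pi_t=I-\theta_t\theta_t^\top$, we also have $R_{t+1}\Pi_t=R_t\Pi_t$. Define
$$E_t=\|R_t\Pi_t\|_F^2,\qquad G_t=\Pi_tR_{t+1}^\top q_t=\Pi_tR_t^\top q_t,\qquad b_t=|G_t|^2\le E_t .$$
Then
$$R_{t+1}^\top q_t=a_t\theta_t+G_t,\qquad \|R_{t+1}\|_F^2=E_t+a_t^2=E_{t+1}+w_{t+1}^2. \tag{5}$$

**Step 1: one iteration.** Call iteration $t$ *regular* if $w_t>0$, $a/2\le a_t\le1$ and $E_t\le1$. For such an iteration, put $\eta'=\eta/(1+\eta a_t)$. By (5),
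$$\theta_{t+1}=\frac{\theta_t+\eta'G_t}{\sqrt{1+\eta'^2b_t}},\qquad w_{t+1}\ge q_t\cdot R_{t+1}\theta_{t+1}=\frac{a_t+\eta'b_t}{\sqrt{1+\eta'^2b_t}} .$$
Since $\eta\le1/10$, it follows that
$$E_t-E_{t+1}=w_{t+1}^2-a_t^2\ge\frac{\eta'a_tb_t(2-\eta'a_t)}{1+\eta'^2b_t}\ge\eta a_tb_t. \tag{6}$$
Moreover, $R_{t+1}\theta_{t+1}=a_tq_t+\eta R_{t+1}G_t+O(\eta^2)$ and $q_t\cdot R_{t+1}G_t=b_t$. Hence
$$\theta_{t+1}=\theta_t+\eta G_t+O(\eta^2),\qquad w_{t+1}=a_t+\eta b_t+O(\eta^2/a),\qquad p_{t+1}=q_t+O(\eta/a). \tag{7}$$

**Step 2: the direction stays near its start.** Let $K=\lfloor w_0/h\rfloor\le1/h$. Define $\bar w_0=w_0$ and $\bar w_{t+1}=|\bar w_t-h|$. This sequence decreases by $h$ at each step until time $K$. From then on it has period two and takes values in $[a,h-a]$. We prove by induction that
$$|w_t-\bar w_t|+|\theta_t-\theta_0|\le a/2\qquad(t\le N). \tag{8}$$

Suppose that (8) holds up to time $t<N$, and let $s\le t$. If $s<K$, then $w_s\ge h+a/2$ and $q_s=p_s$. If $s\ge K$, then $a/2\le w_s\le h-a/2$ and $q_s=-p_s$. In both cases $a/2\le a_s\le1$. By (6) and $E_0\le1$, all these iterations are regular.

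By (7), one iteration increases the left side of (8) by $O(\eta)$. Up to time $K+1$, the total is $O(\eta/h)$.

For $K\le s<t$, we have $q_{s+1}=-p_{s+1}=-q_s+O(\eta/a)$. Therefore
$$G_{s+1}=\Pi_{s+1}R_{s+1}^\top q_{s+1}=-G_s+O(\eta/a),\qquad b_{s+1}=b_s+O(\eta/a).$$
Apply (7) twice, using $a_s=h-w_s$ and $a_{s+1}=h-w_{s+1}$. The terms of first order cancel:
$$\theta_{s+2}=\theta_s+O(\eta^2/a),\qquad w_{s+2}=w_s+O(\eta^2/a).$$
At time $t+1$, the left side of (8) is thus $O(\eta/h+N\eta^2/a)=O(ca)$. This completes the induction. In particular, $E_t$ is nonincreasing and
$$\sum_{t<N}\eta a_tb_t\le1. \tag{9}$$

**Step 3: the matching does not change.** By (8), $\theta_t\cdot(y_{i+1}-y_i)\ge g-a>0$. Iteration $t$ evaluates gradients at $(X_t,\theta_t)$ and $(X_{t+1},\theta_t)$. Let $e$ be the projected residual at either pair, that is, $w_tp_t$ or $a_tq_t$. The corresponding particles satisfy
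$$\theta_t\cdot(x_{i+1}-x_i)=\theta_t\cdot(y_{i+1}-y_i)+\sqrt n\,(e_{i+1}-e_i). \tag{10}$$

If $t\ge K$, then $|e|\le h$, and (10) is at least $g-a-\sqrt{2n}\,h>0$.

If $t<K$, Step 2 and (7) give $\theta_t=\theta_0+O(\eta/h)$ and $e=\lambda R_0\theta_0+O(\eta/(ah))$ for some $\lambda\in[0,1]$. Thus (10) is a convex combination of an initial source gap and an initial target gap, up to an error $O(\sqrt n\,\eta/(ah))$. By (4) and $\sqrt n\le g/(4h)$, the error is $O(cg)$. So (10) is again positive.

The identity is therefore the unique monotone matching at every evaluation. The recursion above coincides with the persistent flow.

**Step 4: the Krylov determinant.** Let $H$ be the column space of $R_0$, which has dimension $m$. By induction, it contains $p_t$ and the columns of $R_t$. For a symmetric operator $A$ on $H$ and a unit vector $p\in H$, define
$$\mathcal V(A,p)=\big|\det[\,p,Ap,\dots,A^{m-1}p\,]\big|$$
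in an orthonormal basis of $H$. This quantity has two properties.

- (i) $\mathcal V(A+spp^\top,p)=\mathcal V(A,p)$ for every real $s$. Indeed, each column changes by a combination of the preceding ones.
- (ii) If $M$ is invertible and commutes with $A$, then $\mathcal V(A,\mathrm{Proj}(Mp))=\mathcal V(A,p)\,|\det M|/|Mp|^m$.

Let $A_t=R_tR_t^\top$, restricted to $H$, and let $V_t=\mathcal V(A_t,p_t)$. The Vandermonde formula gives $V_0=V$. With $B_t=R_t\Pi_tR_t^\top$, we have
$$A_t=B_t+w_t^2p_tp_t^\top,\qquad A_{t+1}=B_t+a_t^2p_tp_t^\top .$$
By (i), $V_t=\mathcal V(B_t,p_t)=\mathcal V(A_{t+1},q_t)$. Since $\|B_t\|\le E_t\le1$, Hadamard's inequality gives $V_t\le1$.

Put $k_t=\eta/a_t$ and $M_t=I+k_tA_{t+1}$. Then $p_{t+1}=\mathrm{Proj}(M_tq_t)$. By (4) and (5), $k_t\operatorname{tr}A_{t+1}\le1$. Hence
$$\log\det M_t\ge\log(1+k_t\operatorname{tr}A_{t+1})\ge\tfrac12k_tE_t,$$
$$|M_tq_t|^2\le1+3k_t\,q_t^\top A_{t+1}q_t=1+3k_t(a_t^2+b_t).$$
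Property (ii) now yields
$$2\log(V_{t+1}/V_t)\ge k_t\big(E_t-3ma_t^2-3mb_t\big).$$
By (9) and $a_t\ge a/2$, we have $\sum_{t<N}k_tb_t\le4/a^2$. Summing over $t$ and using $V_N\le1$ gives
$$\sum_{t<N}k_t(E_t-3ma_t^2)\le2\log(1/V)+12m/a^2. \tag{11}$$

Suppose that $E_N>4mh^2$. For $K\le t<N$ we have $a_t\le h$ and $E_t\ge E_N$, so the corresponding term of (11) is at least $\eta mh$. The terms with $t<K$ sum to at least $-3m\eta K\ge-3m$. Dividing by $m$, we obtain
$$(N-K)\eta h\le2\log(1/V)+15/a^2 .$$
This contradicts $N\eta h\ge\tau h=2\log(1/V)+16/a^2$, because $K\eta h<1$. Hence $E_N\le4mh^2$. Since $N\ge K$,
$$W_2^2(\mu_{X_N},\nu)\le\|R_N\|_F^2=E_N+w_N^2\le5mh^2. \qquad\blacksquare$$

### B.2 Proof of Theorem 2

**Gaps.** Let $s=\beta\delta/(8n^2\sqrt d)$. By (3) and a union bound, with probability at least $1-\beta/2$ the projections of all $2n$ points along $\theta_0$ are at mutual distance at least $s$. Then $g\ge s$ and $w_0\ge s$.

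**The determinant.** Fix $\theta_0$ and a permutation $\pi$, and set $m=\min(n,d)$. Let $R$ have rows $(x_i-y_{\pi(i)})/\sqrt n$. Let $F_\pi(X)$ be the Gram determinant of the vectors $(RR^\top)^kR\theta_0$, $0\le k<m$. It is a polynomial of degree at most $2m^2$. If $\pi$ is the initial matching and $F_\pi(X_0)>0$, then $R_0$ has rank $m$ and
$$F_\pi(X_0)=w_0^{2m}V^2\le V^2 .$$

Consider the convex body $\Omega=\{X:|x_i-y_{\pi(i)}|\le1\text{ for all }i\}$. Choose $R$ with $\sigma_k^2=k/(mn)$ and $v_k\cdot\theta_0=m^{-1/2}$ for $1\le k\le m$. Its operator norm is $n^{-1/2}$, so it corresponds to a point of $\Omega$. Therefore
$$\sup_\Omega F_\pi\ge(m^2n)^{-m}(mn)^{-m(m-1)}\ge n^{-3m^2}.$$
In particular, $F_\pi$ is not the zero polynomial, so $V>0$ almost everywhere. Also, $g$ and $w_0$ are positive almost everywhere, and $a>0$ excludes only countably many $h$. This proves the genericity claim for **A1**.

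We use the Remez inequality of Brudnyi and Ganzburg [6]. For a polynomial $F$ of degree at most $k$, a convex body $\Omega\subset\mathbb R^M$, and a set $S\subset\Omega$ of positive measure,
$$\sup_\Omega|F|\le\big(4M|\Omega|/|S|\big)^k\sup_S|F| .$$
The law of $X_0$ has density at most $\delta^{-nd}$ with respect to the uniform law on $\Omega$. Thus, for $u>0$,
$$\mathbb P\big(F_\pi(X_0)\le u\big)\le4nd\,\delta^{-nd}\big(u\,n^{3m^2}\big)^{1/(2m^2)} .$$
A union bound over the $n!$ permutations shows that, with probability at least $1-\beta/2$,
$$\log(1/V)\le\Lambda:=Cn^3d\log\frac{nd}{\beta\delta}.$$

**Parameters.** With $c$ from Theorem 1, set
$$h_0=\frac{\min(s,\varepsilon)}{4\sqrt n},\qquad h=\frac{w_0}{\lceil w_0/h_0\rceil+1/2},\qquad \tau_*=\frac{2\Lambda+64/h^2}{h},$$
$$\eta=\frac{ch^2}{8\tau_*},\qquad N=\lceil\tau_*/\eta\rceil .$$
On the two events above, $2h_0/5\le h\le h_0$, $a=h/2$ and $\tau\le\tau_*$. Also $N\le2\tau_*/\eta=ca^2/\eta^2$. Theorem 1 gives accuracy $\sqrt{5n}\,h\le\varepsilon$, with
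$$N=O\big((\Lambda+h_0^{-2})^2h_0^{-4}\big). \qquad\blacksquare$$

### B.3 Proof of Theorem 3

**Lemma 1.** *Let $\varphi\sim\mathrm{vMF}(f,\kappa)$ with $\kappa\ge4d$, and write $\varphi=\omega f+\xi$ with $\xi\perp f$. For $|v|\le1$ and $s>0$,*
$$\mathbb P(\omega<1/2)\le2^de^{-\kappa/4},\qquad \mathbb P(|\xi\cdot v|>s)\le2e^{-\kappa s^2/2},\qquad \mathbb E\,\varphi\varphi^\top\succeq\frac I{2\kappa}.$$

*Proof.* Let $J(\kappa)=\int_0^\pi\sin^{d-2}\alpha\;e^{-\kappa(1-\cos\alpha)}\,d\alpha$. In $J(\kappa/2)$, substitute $\alpha=2u$. On $[0,\pi/2]$ we have $\sin2u\le2\sin u$ and $\sin^2u\ge1-\cos u$. Hence
$$\mathbb E\,e^{\kappa(1-\omega)/2}=J(\kappa/2)/J(\kappa)\le2^{d-1}.$$
Markov's inequality gives the first claim, and Jensen's inequality gives $\mathbb E\omega\ge1/2$.

Let $M(k)=\mathbb E e^{k\theta\cdot f}$ for uniform $\theta$, so that $(\log M)'\le1$. For a unit vector $v\perp f$,
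$$\mathbb E e^{u\,\xi\cdot v}=M(\sqrt{\kappa^2+u^2})/M(\kappa)\le e^{u^2/(2\kappa)}.$$
This gives the second claim.

Finally, the derivative of $(1-\omega^2)^{(d-1)/2}e^{\kappa\omega}$ integrates to zero on $[-1,1]$. Hence $\kappa\,\mathbb E(1-\omega^2)=(d-1)\mathbb E\omega$. By symmetry about $f$, the eigenvalues of $\mathbb E\varphi\varphi^\top$ are $\mathbb E\omega^2\ge1/4$ and $\mathbb E\omega/\kappa\ge1/(2\kappa)$. ∎

Label both clouds in increasing order along $\theta$. As before, we first hold the matching at the identity. The residuals $r_i=x_i-y_i$ then evolve by
$$r_i\leftarrow(I-P)r_i,\qquad P=\tfrac\gamma2(\theta\theta^\top+\varphi\varphi^\top).$$
Since $0\preceq P\preceq I$, we have $(I-P)^2\preceq I-P$. So $|r_i|\le1$ at all times, and Lemma 1 gives
$$\mathbb E\|R_N\|_F^2\le e^{-\gamma N/(4\kappa)}. \tag{12}$$

Call an iteration *good* if $\omega\ge1/2$ and $|\xi\cdot v|\le g/40$ for each of the $2n$ vectors $v=\theta$, $v=r_i$ and $v=y_{i+1}-y_i$. By Lemma 1 and the choice of $\kappa$, all $N$ iterations are good with probability at least $1-\beta/2$.

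The gradient $G=\nabla_\theta W$ satisfies $|G|\le1$ and $\theta\cdot G\ge0$. In a good iteration, therefore, $\lambda=\omega/|\theta+\eta G|$ lies in $[1/3,1]$, and each of those vectors satisfies
$$|\varphi\cdot v-\lambda\,\theta\cdot v|\le g/20. \tag{13}$$

Let $u_i=\theta\cdot(x_{i+1}-x_i)$, and suppose that all $u_i\ge g/2$. By (13),
$$\varphi\cdot(x_{i+1}-x_i)\ge g/6-3g/20>0,\qquad \varphi\cdot(y_{i+1}-y_i)\ge g/3-g/20>0 .$$
So the identity is the monotone matching in both directions.

Put $\gamma'=\gamma(1+\lambda^2)/2\in[\gamma/2,1]$. By (13), the new value of $\theta\cdot r_i$ differs from $(1-\gamma')\,\theta\cdot r_i$ by at most $\gamma g/20$. The new value of $u_i$ is therefore at least
$$(1-\gamma')u_i+\gamma'g-\gamma g/10\ge g/2 .$$
By induction, the process with fixed matching equals the anchored flow when all iterations are good. Markov's inequality applied to (12) proves the bound. The statement about a uniform anchor follows from (3) and a union bound over fewer than $n^2$ pairs. ∎

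### B.4 Proof of Theorem 4

We construct the instance at a large scale and shrink it at the end. Notation in this subsection is local.

**The instance.** The parameters $\rho\le1/2$, $\alpha=\rho/16$, $\lambda\le1$ and $D$ will be chosen in this order. Let
$$y_1=-y_2=(1,-1),\qquad z_1=-z_2=(1,1).$$
The remaining points $y_i=z_i$, $i\ge3$, form a *screen*. They are the points $D(\cos t,\sin t)$ with
$$t\in(\lambda/D)\mathbb Z\cap[0,\pi],\qquad \mathrm{dist}\big(t,\tfrac\pi2\mathbb Z\big)\ge\alpha .$$
Near the coordinate directions, the two central pairs have almost the same projections, so particles 1 and 2 are pulled towards $z_1$ and $z_2$. In the other directions, the projected screen is dense near the origin, so these particles are matched to nearby screen points and barely move.

Put $r=D^{-1/4}$, $\rho_1=\rho_2=\rho$, and $\rho_i=r$ for $i\ge3$. Write $u_i=x_i-z_i$ and define
$$\mathcal K=\{X:|u_i|\le\rho_i\text{ for all }i\}.$$
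For $\xi\in\mathbb R^d$, let $T_i=\xi\cdot y_{\pi_\xi(i)}$ and
$$\psi_i(\xi)=(T_i-\xi\cdot z_i)^2-(\xi\cdot u_i)^2 .$$
For a unit vector $\xi$, this is the change in $|u_i|^2$ under a full step along $\xi$.

**Lemma 2.** *Let $p=4\alpha/\pi$. The parameters can be chosen, independently of $d$, so that for $\xi\sim\mathcal N(0,I_d)$, all $X\in\mathcal K$ and all $i$,*
$$\mathbb E\psi_i(\xi)\le p\big(\rho_i^2/8-|u_i|^2\big).$$

*Proof.* Asymptotic notation refers to $D\to\infty$ with $\rho$ and $\lambda$ fixed. It is uniform in $d$, $X$ and $i$. Note that $n=O(D)$. Write $(\xi_1,\xi_2)=s(\cos\vartheta,\sin\vartheta)$ and $\ell=\log D$.

We may work on the event that $s\le\ell$ and $|\xi\cdot u_j|\le\ell\rho_j$ for all $j$. Its complement has probability at most $(2n+1)e^{-\ell^2/2}$. By Cauchy–Schwarz, the complement contributes less than any power of $1/D$ to the expectations below.

On this event, the projections of $x_1,x_2,y_1,y_2$ lie in $[-2\ell,2\ell]$. Sorting is nonexpansive in the maximum norm, so $|T_i-\xi\cdot x_i|\le4\ell$ for all $i$. We also use the following counting rule and its mirror image:
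$$\#\{j:\xi\cdot x_j\le\xi\cdot x_i\}\le\#\{j:\xi\cdot y_j\le t\}\quad\Longrightarrow\quad T_i\le t. \tag{14}$$

*Screen particles.* Let $i\ge3$. The event $|\xi\cdot y_i|\le3\ell$ has probability at most $3\ell/D$, and on it $|T_i-\xi\cdot y_i|\le5\ell$.

Otherwise, the four central projections lie on one side of the interval of radius $2\ell r$ around $\xi\cdot y_i$. Every screen particle projects within $\ell r$ of its own target, so (14) gives $|T_i-\xi\cdot y_i|\le2\ell r$. This difference vanishes unless another screen point satisfies $|\xi\cdot(y_j-y_i)|\le2\ell r$. Screen points that are $k$ grid steps apart have distance at least $2\lambda k/\pi$. The probability of such a near tie is therefore at most
$$\sum_{j\ge3,\,j\ne i}\frac{2\ell r}{|y_j-y_i|}=O(\ell^2r).$$
Consequently,
$$\mathbb E\psi_i\le-|u_i|^2+O(\ell^3/D+\ell^4r^3)=-|u_i|^2+o(r^2),$$
which suffices for large $D$.

*Central particles.* We treat $i=1$, since $i=2$ is identical. Let $\chi=\mathrm{dist}(\vartheta,\frac\pi2\mathbb Z)$ and $\zeta=D^{-1/8}$. The event that $s<\zeta$ or $|\chi-\alpha|<\zeta$ has probability $O(\zeta)$. It contributes $O(\zeta\ell^2)=o(1)$. Two cases remain.

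*Case 1: $s\ge\zeta$ and $\chi\le\alpha-\zeta$.* Every screen point satisfies $|\xi\cdot y_j|\ge sD\sin\zeta>3\ell$. The central particles are therefore matched to the central targets, and
$$T_1=\mathrm{sign}\big(\xi\cdot(x_1-x_2)\big)\,|\xi\cdot y_1| .$$
The numbers $|\xi\cdot y_1|$ and $|\xi\cdot z_1|$ equal $s(\cos\chi\pm\sin\chi)$ in some order, and both exceed $s/2$.

If $T_1$ has the sign of $\xi\cdot z_1$, then $|T_1-\xi\cdot z_1|\le2s\alpha$. If not, then $|T_1-\xi\cdot z_1|\le2s$, and $|\xi\cdot(u_1-u_2)|\ge2|\xi\cdot z_1|\ge s$. In either situation,
$$(T_1-\xi\cdot z_1)^2\le4s^2\alpha^2+4|\xi\cdot(u_1-u_2)|^3/s .$$
The variables $s$, $\vartheta$ and $(\xi_3,\dots,\xi_d)$ are independent, with $\mathbb Es^2=2$ and $\mathbb E(1/s)<\infty$. Given $\vartheta$, the right side thus has mean at most $8\alpha^2+C_0\rho^3$, where $C_0$ is absolute.

The event $\{\chi\le\alpha\}$ has probability $p$, depends only on $\vartheta$, and is invariant under a quarter turn. Hence $\mathbb E[(\xi\cdot u_1)^2;\chi\le\alpha]=p|u_1|^2$. Case 1 contributes at most
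$$p\big(8\alpha^2+C_0\rho^3-|u_1|^2\big)+o(1).$$

*Case 2: $s\ge\zeta$ and $\chi\ge\alpha+\zeta$.* The screen contains every grid angle within $\zeta$ of the angle in $[0,\pi]$ perpendicular to $\vartheta$. The projections of these points cross $[-5\ell,5\ell]$ in steps of at most $s\lambda$. So every half-open subinterval of length $2s\lambda$ contains at least two of them. There are only two central particles, and (14) gives
$$|T_1-\xi\cdot x_1|\le B:=\ell r+2s\lambda .$$
Thus $\psi_1\le B^2+2B|\xi\cdot u_1|$. Case 2 contributes at most $11\lambda+o(1)$.

Choose $\rho$ with $C_0\rho\le1/32$, and note that $8\alpha^2=\rho^2/32$. Then choose $\lambda$ with $11\lambda\le p\rho^2/32$. Taking $D$ large proves the lemma. ∎

Fix these parameters, with $D$ so large that $r\le\rho$ and the closed balls defining $\mathcal K$ are disjoint. They are now absolute constants.

**Lemma 3.** *There are $\epsilon,k_0>0$ with the following property. Let $\theta$ be uniform, and let $\varphi$ be a random unit vector with $|\varphi-\theta|\le\epsilon/\sqrt d$. For $X\in\mathcal K$, $0\le k\le k_0$ and all $i$,*
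$$\mathbb E\,e^{kd\psi_i(\varphi)}\le e^{kp(\rho_i^2/4-|u_i|^2)} .$$

*Proof.* The function $\psi_i$ is homogeneous of degree two, so $d\,\mathbb E\psi_i(\theta)=\mathbb E\psi_i(\xi)$.

Let $H=1+\sqrt d\max_v|\theta\cdot v|$, where $v$ ranges over the differences of points of $X$, $Y$ and $Z$. There are boundedly many such vectors, all of bounded length. Hence $\mathbb Ee^{H^2/C}\le2$. For $\epsilon\le1$, both $d|\psi_i(\varphi)|$ and $d|\psi_i(\theta)|$ are at most $CH^2$.

The clouds $X$ and $Y$ are separated by an absolute constant. By (3), the directions $\theta$ and $\varphi$ give the same matching outside an event of probability $C\epsilon$. When they do, $d|\psi_i(\varphi)-\psi_i(\theta)|\le C\epsilon H$. Cauchy–Schwarz gives
$$d\,\mathbb E\psi_i(\varphi)\le\mathbb E\psi_i(\xi)+C\sqrt\epsilon .$$
For small $k$, the exponential moment of $H^2$ gives $\log\mathbb Ee^{kd\psi_i(\varphi)}\le kd\,\mathbb E\psi_i(\varphi)+Ck^2$. Apply Lemma 2, and choose $\epsilon$ and $k_0$ so small that $C\sqrt\epsilon+Ck_0\le pr^2/8$. ∎

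**The exit time.** Both updates in the theorem have the form
$$u_i\leftarrow u_i+w\sum_le_l\theta_l,\qquad e_l=T_i(\theta_l)-\theta_l\cdot x_i,\qquad w\sum_l\theta_l\theta_l^\top\preceq I .$$
Here $w=\gamma_t/L_t$ for (2), and $w=\gamma_t$ for slice matching. The last condition implies $|w\sum_le_l\theta_l|^2\le w\sum_le_l^2$. Hence one iteration increases $|u_i|^2$ by at most $w\sum_l\psi_i(\theta_l)$.

Let $\Lambda=k_0d/(2\gamma)$ and
$$S_i(t)=\exp\big(\Lambda(|u_i(t)|^2-\rho_i^2/4)\big).$$
Suppose that $X_t\in\mathcal K$. Under **A2**, Jensen's inequality over the batch and Lemma 3 with $k=\Lambda\gamma_t/d$ give
$$\mathbb E[S_i(t+1)\mid\text{past}]\le S_i(t)^{1-p\gamma_t/d}\le S_i(t)+1 .$$

For slice matching we use the Brascamp–Lieb inequality on $SO(d)$ [2]. It states that the columns $\theta_1,\dots,\theta_d$ of a Haar matrix satisfy
$$\mathbb E\prod_{l}F_l(\theta_l)\le\prod_l\big(\mathbb EF_l(\theta_l)^2\big)^{1/2}$$
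for nonnegative functions $F_l$. The signs of the columns do not affect the update, so this applies to Haar bases. Lemma 3 with $k=2\Lambda\gamma_t/d$ then bounds the conditional mean by $S_i(t)^{1-p\gamma_t}\le S_i(t)+1$.

Start with $|u_i|\le r/2$ for all $i$, so that $S_i(0)\le1$. Stop the process when it leaves $\mathcal K$. At time $N$, each stopped variable $S_i$ has mean at most $N+1$. At the exit time, one of them exceeds $e^{3\Lambda r^2/4}$. Therefore
$$\mathbb P(X_t\notin\mathcal K\text{ for some }t\le N)\le n(N+1)\,e^{-3k_0r^2d/(8\gamma)} .$$

For $X\in\mathcal K$, the particle $x_1$ is at distance more than one from every target point, so $W_2(\mu_X,\nu)>n^{-1/2}$. Finally, scale the construction by $1/(4D)$. This commutes with the updates and places every cloud of $\mathcal K$ in $\mathbb B$. The theorem follows for a small enough absolute constant $c$. ∎
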